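# A Short Proof that Residual Connections and Normalization Prevent Oversmoothing in GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Scholkemper, Wu, Jadbabaie and Schaub showed that initial residual connections and batch normalization prevent oversmoothing in linearized graph neural networks (GNNs), and described the subspaces that such networks compute. We give short, self-contained proofs of their main results. (a) For residual connections, the lower bounds follow from one Gaussian comparison in the last layer. (b) For batch normalization, one identity yields non-collapse, exponential convergence to the top-$k$ eigenspace for all weights, and recovery of the individual eigenvectors. No normalizing factor is computed, and no product of weights is estimated. (c) Both non-collapse results are proved under their original hypotheses. Three of the accompanying statements are false as printed. We give counterexamples and prove the sharp corrected statements.

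## 1 Introduction

A message-passing GNN repeatedly aggregates node features over a graph. As the depth grows, the features tend to approach a one-dimensional subspace, a phenomenon called oversmoothing (Oono & Suzuki, 2020). Residual connections and normalization layers are two common remedies.

Scholkemper et al. (2025), henceforth SWJS, justified both remedies for linearized GNNs. Their main result consists of six propositions. Two state that the features do not collapse, and four describe the signal that remains. The arguments for batch normalization follow eigenvector coefficients, weights and normalizing factors through the layers, although the conclusions hardly depend on the weights. This raises a question:

> *Can these results be proved without tracking what the weights and the normalization do?*

They can. The graph acts on the feature matrix from the left, while the weights and the scaling act from the right. A linear relation among rows survives every multiplication from the right. The weights and the scaling therefore drop out before any inequality is needed.

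**This paper contributes the following:**

- We prove that residual connections and batch normalization prevent collapse, under the hypotheses of SWJS and with explicit constants.
- We reduce convergence to the top-$k$ eigenspace to a one-line equality, with the same rate for every eigenvector.
- We correct one probability and two rank conditions in SWJS. The corrected probability is attained. The corrected conditions are necessary and sufficient whenever the top-$k$ eigenspace is separated by a spectral gap.

## 2 Related Work

**Residual connections and normalization in GNNs.** The results reproved here are due to SWJS, and we know of no other proof of them. We use three of their ideas: isolating the last residual weight, bounding the angle between a centered vector and a fixed direction, and expressing the lower spectral components through the top $k$. We assume none of their lemmas. Chen et al. (2020) showed that initial residual connections can express polynomial filters. Chen et al. (2025) treat a different model, with residual connections between consecutive layers, through the multiplicative ergodic theorem.

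**Message-passing as subspace iteration.** The eigenvalue ratio in our convergence bound, and the computation that produces it, are classical in subspace iteration (Rutishauser, 1969; Saad, 2011, Chapter 5). We use a row form of that computation, which needs no principal angles, orthonormalization or Jordan form, and which allows singular weights. Collecting the weights of a linear GNN in one right factor is standard (Wu et al., 2019). Roth & Liebig (2023) stress that the weights act identically on all spectral components. Normalized message-passing has been related to power and subspace iteration by Yang et al. (2020), Huang et al. (2022) and Eliasof et al. (2023).

## 3 Notation and Preliminaries

**Notation.** The message-passing operator $A\in\mathbb R^{n\times n}$ is symmetric, and the initial features $X^{(0)}\in\mathbb R^{n\times k}$ have unit columns. We write $X_{:,j}$ for the $j$-th column of $X$, $\mathbf 1$ for the all-ones vector, and $P=I-\mathbf 1\mathbf 1^\top/n$. Vectors in $\mathbf 1^\perp$ are called *centered*. The symbol $\chi_k^2$ denotes a chi-squared variable with $k$ degrees of freedom. Collapse onto a unit vector $v$ is measured by
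$$\mu_v(X)=\|(I-vv^\top)X\|_F^2 .$$

**The two architectures.** For $\alpha\in(0,1)$, the linearized GNN with initial residual connections is
$$X^{(t+1)}=(1-\alpha)AX^{(t)}W_1^{(t)}+\alpha X^{(0)}W_2^{(t)}. \tag{1}$$
The linearized GNN with batch normalization (BatchNorm) is
$$X^{(t+1)}=\operatorname{BN}(AX^{(t)}W^{(t)}), \tag{2}$$
where $\operatorname{BN}$ replaces each column $x$ by $Px/\|Px\|_2$. So that (2) is defined for all weights, we let $\operatorname{BN}$ send constant columns to zero. All weights are $k\times k$ matrices. *Gaussian weights* have independent $\mathcal N(\eta,s^2)$ entries, with $s>0$.

**The centered operator.** The matrix $M=PA$ need not be symmetric. It does map $\mathbb R^n$ into $\mathbf 1^\perp$, and it is self-adjoint on $\mathbf 1^\perp$, because $x^\top My=x^\top Ay$ for centered $x$. Let $\nu_1,\dots,\nu_{n-1}$ be an orthonormal eigenbasis of $\mathbf 1^\perp$, with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_{n-1}|$. The remaining eigenvalue of $M$ is $\lambda_n=0$.

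Let $m$ be the number of nonzero eigenvalues. Put $V=[\nu_1,\dots,\nu_m]$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. (SWJS write $V_{\ne0}$ for $V$.) The *spectral coordinates* of the input are the rows $b_1,\dots,b_m$ of
$$B:=\Lambda^{-1}V^\top AX^{(0)}=V^\top X^{(0)}+\tfrac1n(\Lambda^{-1}V^\top A\mathbf 1)(\mathbf 1^\top X^{(0)}). \tag{3}$$
The second equality uses $I=P+\mathbf 1\mathbf 1^\top/n$ and $V^\top AP=(MV)^\top=\Lambda V^\top$. Thus $B$ differs from $V^\top X^{(0)}$ by a matrix of rank at most one. The two agree if the input is centered or if $A$ has constant row sums. For $k\le m$, let $V_k$ consist of the first $k$ columns of $V$, and $B_k$ of the first $k$ rows of $B$.

## 4 Main Results: Preventing Oversmoothing

The propositions in this section carry the numbers of their counterparts in SWJS. Their proofs are in Appendix A.

### 4.1 Residual connections retain the input signal

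Each layer of (1) adds a fresh random combination of the input columns. Earlier layers are independent of this term, so they cannot systematically cancel it.

**Proposition 4.1.** *Consider (1) with Gaussian weights, and let $v$ be a unit vector with $\mu_v(X^{(0)})>0$. For all $t\ge1$ and $\theta>0$,*
$$\Pr\big[\mu_v(X^{(t)})\ge\theta\alpha^2s^2\mu_v(X^{(0)})\big]\ge\Pr[\chi_k^2\ge\theta k].$$
*In particular, for every $\delta>0$ there is $c>0$, independent of $t$, such that $\Pr[\mu_v(X^{(t)})\ge c]\ge1-\delta$. Moreover, $\Pr[\mu_v(X^{(t)})\to0]=0$.*

The same mechanism retains each input column.

**Proposition 4.2.** *Consider (1) with Gaussian weights, and let $x_i=X^{(0)}_{:,i}$. For all $t\ge1$ and $\epsilon>0$,*
$$\Pr\big[\|x_i^\top X^{(t)}\|_2\ge\epsilon\big]\ge\Pr\big[\chi_k^2\ge\epsilon^2/(\alpha^2s^2)\big].$$
*For $k\ge2$, the right side is at least $\exp(-\epsilon^2/(2\alpha^2s^2))$.*

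When the weights can be chosen, the possible outputs are described by the Krylov subspace
$$\mathcal K=\operatorname{Span}\{A^iX^{(0)}_{:,j}: 0\le i<n,\ 1\le j\le k\}.$$

**Proposition 4.3.** *Fix $\alpha\in(0,1)$ and $Y\in\mathbb R^{n\times k}$. Some depth $T$ and some weights in (1) give $X^{(T)}=Y$ if and only if every column of $Y$ lies in $\mathcal K$.*

**Remark 4.4.** SWJS print the probability in Proposition 4.2 as $1-\exp(-\epsilon^2/(2\alpha^2s^2))$. This cannot hold for all $\epsilon$, since it tends to $1$ as $\epsilon\to\infty$. Our chi-squared bound is attained. Take $A=\mathbf 1\mathbf 1^\top/n$, $\eta=0$, and an input with centered orthonormal columns. Then $X^{(t)}=\alpha X^{(0)}W_2^{(t-1)}$, so $x_i^\top X^{(t)}$ is a row of $\alpha W_2^{(t-1)}$.

**Remark 4.5.** As in the proof by SWJS, the lower bound in Proposition 4.1 concerns each layer separately, with a constant independent of the layer. A simultaneous bound for all layers is false. In the example above with $v=\mathbf 1/\sqrt n$, the values $\mu_v(X^{(t)})=\alpha^2\|W_2^{(t-1)}\|_F^2$ are i.i.d., and their infimum is almost surely zero.

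### 4.2 BatchNorm retains the top of the spectrum

BatchNorm outputs centered unit vectors unless it annihilates a column. Such vectors stay away from every direction that is not centered, so the only task is to rule out annihilation.

**Proposition 4.6.** *Consider (2) with Gaussian weights, and suppose $\operatorname{Rank}(V^\top X^{(0)})>1$. With probability one, for all $t\ge1$ and all unit vectors $v$,*
$$\mu_v(X^{(t)})\ge k\,(v^\top\mathbf 1)^2/n .$$

**Remark 4.7.** The bound is positive whenever $v^\top\mathbf 1\ne0$. SWJS obtain the same constant in their Appendix B.7, under different assumptions on $A$, the weights and the input.

We next locate the features at large depth. Here the weights are arbitrary and may be singular or unbounded.

**Proposition 4.8.** *Let $\lambda_k\ne0$. Suppose that $B_k$ has rank $k$, or more generally that $\operatorname{Rank}B_k=\operatorname{Rank}B$. There is a constant $C$, independent of the weights and of $t$, such that for all weights in (2), all $t\ge2$ and all $k<q<n$,*
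$$\|\nu_q^\top X^{(t)}\|_2\le C\left|\frac{\lambda_q}{\lambda_k}\right|^t,\qquad \|(I-V_kV_k^\top)X^{(t)}\|_F\le C\left|\frac{\lambda_{k+1}}{\lambda_k}\right|^t .$$
*Hence, if $|\lambda_k|>|\lambda_{k+1}|$, the features converge exponentially to the column space of $V_k$.*

When $B_k$ is invertible, a single nontrivial weight matrix recovers all $k$ eigenvectors.

**Proposition 4.9.** *Suppose $|\lambda_k|>|\lambda_{k+1}|$ and $B_k$ has rank $k$. Take $W^{(0)}=B_k^{-1}$ and $W^{(t)}=I$ for $t\ge1$. For all $i\le k$ and $t\ge2$,*
$$\big(\nu_i^\top X^{(t)}_{:,i}\big)^2\ge1-C^2|\lambda_{k+1}/\lambda_k|^{2t}.$$
*In particular, for every $\epsilon>0$ we have $|\nu_i^\top X^{(t)}_{:,i}|\ge1/\sqrt{1+\epsilon}$ for all large $t$.*

**Remark 4.10.** Degenerate spectra need no further argument. If $\lambda_k=0$, the top $k$ eigenvectors include all columns of $V$, and the features lie in their span from the second layer on (Lemma A.2). If $|\lambda_k|=|\lambda_{k+1}|>0$, the first estimate in Proposition 4.8 gives exponential convergence to the span of all $\nu_i$ with $|\lambda_i|\ge|\lambda_k|$.

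**Comparison with the original proofs.** The three BatchNorm results, which SWJS prove by separate arguments, all follow here from Lemma A.2.

| Result | Argument in SWJS | Argument here |
|---|---|---|
| 4.1, 4.2 | Entrywise expansion and a tail bound | One Gaussian comparison |
| 4.3 | Unrolling the recursion in both directions, with $\alpha=1/2$ for the construction | Invariance and Horner's rule, for every $\alpha$ |
| 4.6 | Induction on the independence of two columns, through eigenvector expansions | One row vector stays nonzero |
| 4.8 | Induction on coefficients and normalizers, a factorization, and an eleven-step estimate of quotients | Equality (5) and the triangle inequality |
| 4.9 | Gaussian elimination over $k$ layers and a second convergence estimate | One matrix inverse and Proposition 4.8 |

## 5 Centering Changes the Rank Condition

SWJS state Propositions 4.8 and 4.9 with $V_k^\top X^{(0)}$ in place of $B_k$ and without a spectral gap. Their proofs use the gap, and they expand $X^{(0)}$ in orthonormal eigenvectors of $M$. That expansion is valid for centered inputs and for $A$ with constant row sums. In both cases $B_k=V_k^\top X^{(0)}$, so our results apply under their rank condition. We now show that in general both changes are forced.

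**A five-node counterexample.** Let $A$ be the adjacency matrix of the two triangles $\{1,2,3\}$ and $\{1,4,5\}$. The centered eigenvectors of $M$ are
$$u_1=(4,-1,-1,-1,-1),\quad u_2=(0,1,1,-1,-1),$$
$$u_3=(0,1,-1,0,0),\quad u_4=(0,0,0,1,-1),$$
with eigenvalues $-7/5,\,1,\,-1,\,-1$. Put $\nu_i=u_i/\|u_i\|_2$.

*The printed rank condition does not suffice, even with a gap.* Let $k=1$, $x=(3,2,2,0,0)$ and $X^{(0)}=x/\sqrt{17}$. Since $u_1^\top x=8$, the matrix $V_1^\top X^{(0)}$ has rank one. However, $Ax=4\cdot\mathbf 1+u_2$. For all nonzero weights and all $t\ge1$, we therefore have $X^{(t)}=\pm\nu_2$, which is orthogonal to $\nu_1$.

*The gap cannot be dropped.* Let $k=2$ and $X^{(0)}=[\nu_1,(\nu_2+\nu_3)/\sqrt2]$, so that $B_2=V_2^\top X^{(0)}$ is invertible. With identity weights, the second column stays at distance $1/\sqrt2$ from the column space of $V_2$. For any weights, each column has components of equal size along $\nu_2$ and $\nu_3$, so $|\nu_2^\top X^{(t)}_{:,2}|\le1/\sqrt2$.

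Given a gap, our hypotheses cover every input for which the conclusions of SWJS are true.

**Proposition 5.1.** *Suppose $|\lambda_k|>|\lambda_{k+1}|$.*

1. *The features converge to the column space of $V_k$ for all weights if and only if $\operatorname{Rank}B_k=\operatorname{Rank}B$.*
2. *The values $|\nu_i^\top X^{(t)}_{:,i}|$, $i\le k$, can simultaneously be brought arbitrarily close to $1$ by a choice of weights and of $t\ge1$ if and only if $\operatorname{Rank}B_k=k$.*

## 6 Discussion

Residual connections prevent collapse because the last layer injects independent randomness. BatchNorm prevents it because its outputs are centered unit vectors. Its long-term behavior is fixed by linear relations among the spectral coordinates of the input, which no choice of weights can break. This last argument relies on linear message-passing, and we make no claim about convergence with non-linear activations. We have not revisited the analysis of structural eigenvectors in SWJS or the normalization layer they propose.

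## A Proofs

### A.1 One lemma for each architecture

The comparison in the first lemma is a special case of the inequality of Anderson (1955). We prove it directly.

**Lemma A.1.** *Consider (1) with Gaussian weights. Let $r\in\mathbb R^n$ and suppose $\sigma:=\alpha s\|r^\top X^{(0)}\|_2>0$. For all $t\ge1$ and $z>0$,*
$$\Pr\big[\|r^\top X^{(t)}\|_2^2\ge z\big]\ge\Pr[\sigma^2\chi_k^2\ge z].$$

*Proof.* Condition on all weights except $W_2^{(t-1)}$. By (1), $r^\top X^{(t)}=a+g$, where $a$ is fixed and $g$ has $k$ independent $\mathcal N(0,\sigma^2)$ entries.

Given the other entries of $g$, the event $\|a+g\|_2^2<z$ confines $g_j$ to a possibly empty interval with midpoint $-a_j$, whose length does not depend on $a_j$. Among intervals of a given length, the one with midpoint $0$ has the largest Gaussian mass. Setting the $a_j$ to zero one at a time therefore gives $\Pr[\|a+g\|_2^2<z]\le\Pr[\|g\|_2^2<z]$. ∎

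**Lemma A.2.** *For any weights in (2), there are positive diagonal matrices $D_t$, determined by $W^{(0)},\dots,W^{(t)}$, such that $R_0=I$ and $R_{t+1}=R_tW^{(t)}D_t$ satisfy*
$$\nu_i^\top X^{(t)}=\lambda_i^t\,b_iR_t\qquad(i\le m,\ t\ge1). \tag{4}$$
*For $t\ge2$, the columns of $X^{(t)}$ lie in the span of $\nu_1,\dots,\nu_m$.*

*Proof.* We have $X^{(t+1)}=MX^{(t)}W^{(t)}D_t$, where $D_t$ holds the reciprocal column norms of $MX^{(t)}W^{(t)}$, with entry $1$ for a zero column. Hence $X^{(t)}=M^tX^{(0)}R_t$, which has centered columns for $t\ge1$. Since $M$ maps into $\mathbf 1^\perp$ and is self-adjoint there,
$$\nu_i^\top M^tX^{(0)}=\lambda_i^{t-1}\nu_i^\top MX^{(0)}=\lambda_i^{t-1}\nu_i^\top AX^{(0)} .$$
This equals $\lambda_i^tb_i$ for $i\le m$, and it vanishes for $i>m$ and $t\ge2$. ∎

### A.2 Proof of Proposition 4.1

Let $y$ be a longest column of $(I-vv^\top)X^{(0)}$, and put $r=y/\|y\|_2$. Then $r\perp v$, and one entry of $r^\top X^{(0)}$ equals $\|y\|_2$. Therefore
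$$\mu_v(X^{(t)})\ge\|r^\top X^{(t)}\|_2^2,\qquad \|r^\top X^{(0)}\|_2^2\ge\mu_v(X^{(0)})/k .$$
Lemma A.1 with $z=\theta\alpha^2s^2\mu_v(X^{(0)})$ gives the stated bound, whose right side tends to $1$ as $\theta\to0$.

If $\mu_v(X^{(t)})\to0$, then $\mu_v(X^{(t)})<z$ for all large $t$. By Fatou's lemma, this has probability at most $\Pr[\chi_k^2<\theta k]$. Now let $\theta\to0$. ∎

### A.3 Proof of Proposition 4.2

Apply Lemma A.1 with $r=x_i$, noting that $\|x_i^\top X^{(0)}\|_2\ge x_i^\top x_i=1$. For $k\ge2$, use $\Pr[\chi_k^2\ge z]\ge\Pr[\chi_2^2\ge z]=e^{-z/2}$. ∎

### A.4 Proof of Proposition 4.3

The space $\mathcal K$ contains the columns of $X^{(0)}$ and is $A$-invariant by the Cayley–Hamilton theorem. Hence (1) keeps all columns in $\mathcal K$.

Conversely, a matrix with columns in $\mathcal K$ has the form $Y=\sum_{i=0}^{n-1}A^iX^{(0)}C_i$ with $C_i\in\mathbb R^{k\times k}$. Take $W_1^{(0)}=0$, $W_1^{(t)}=I/(1-\alpha)$ for $t\ge1$, and $W_2^{(t)}=C_{n-1-t}/\alpha$. Then $X^{(1)}=X^{(0)}C_{n-1}$ and $X^{(t+1)}=AX^{(t)}+X^{(0)}C_{n-1-t}$ for $1\le t<n$. This is Horner's rule, so $X^{(n)}=Y$. ∎

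### A.5 Proof of Proposition 4.6

By (3), $\operatorname{Rank}B\ge\operatorname{Rank}(V^\top X^{(0)})-1\ge1$, so some row $b_i=b_iR_0$ is nonzero. If $b_iR_t\ne0$, then, given the earlier weights, every entry of $b_iR_tW^{(t)}$ is Gaussian with positive variance. So $b_iR_{t+1}$ almost surely has no zero entry. By induction and (4), almost surely no column of any $X^{(t)}$ vanishes.

For $t\ge1$, each column $x$ therefore forms an orthonormal pair with $\mathbf 1/\sqrt n$. Bessel's inequality for $v$ gives
$$\|(I-vv^\top)x\|_2^2=1-(v^\top x)^2\ge(v^\top\mathbf 1)^2/n .$$
Sum over the $k$ columns. ∎

### A.6 Proof of Proposition 4.8

For $k<q\le m$, the rank condition lets us write $b_q=\sum_{i\le k}c_{qi}b_i$. Multiply by $\lambda_q^tR_t$ on the right and apply (4):
$$\nu_q^\top X^{(t)}=\sum_{i\le k}c_{qi}\left(\frac{\lambda_q}{\lambda_i}\right)^t\nu_i^\top X^{(t)}. \tag{5}$$
Since $|\lambda_i|\ge|\lambda_k|$ and $\|\nu_i^\top X^{(t)}\|_2\le\sqrt k$, the right side has norm at most $\sqrt k\,|\lambda_q/\lambda_k|^t\sum_i|c_{qi}|$. By Lemma A.2, for $t\ge2$ these are the only components of $X^{(t)}$ outside the column space of $V_k$. Both estimates follow with $C=\sqrt k\sum_{q,i}|c_{qi}|$. ∎

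### A.7 Proof of Proposition 4.9

For these weights, $B_kR_t=D_0\cdots D_{t-1}$. By (4), $V_k^\top X^{(t)}$ is then diagonal and invertible. So $x=X^{(t)}_{:,i}$ is a unit vector orthogonal to every $\nu_j$ with $j\le k$ and $j\ne i$. Hence $1-(\nu_i^\top x)^2=\|(I-V_kV_k^\top)x\|_2^2$, and Proposition 4.8 bounds this quantity. ∎

### A.8 Proof of Proposition 5.1

Sufficiency is given by Propositions 4.8 and 4.9, so it remains to prove necessity.

1. If $\operatorname{Rank}B_k<\operatorname{Rank}B$, choose $w$ with $B_kw=0$ and $Bw\ne0$. Let every column of $W^{(0)}$ be $w$, and let all later weights be $I$. For $t\ge1$, every column of $R_t$ is a positive multiple of $w$. By (4), every column of $X^{(t)}$ is then a unit vector orthogonal to the column space of $V_k$.

2. The columns of $X^{(t)}$ have norm at most one. If all the values $|\nu_i^\top X^{(t)}_{:,i}|$ are close enough to $1$, then $V_k^\top X^{(t)}$ is close to a diagonal matrix of signs, and so it is invertible. By (4), it equals $\operatorname{diag}(\lambda_1^t,\dots,\lambda_k^t)B_kR_t$. Hence $B_k$ is invertible. ∎
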